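# On Regression in Extreme Regions under Regular Variation Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a bounded target can be predicted on the tails of the covariates when regular variation is the only assumption. For every continuous convex cost, the smallest limiting excess risk that a learning rule can guarantee equals the value of a game on finite martingales. An explicit multiscale algorithm attains it. For least squares with $|Y|\le M$, the value is $\kappa_2M^2$, where $1/2<\kappa_2<0.526$ in every dimension $d\ge2$. Since the prediction $0$ already guarantees $M^2$, unlimited data remove slightly less than half of the worst-case error. The value drops to exactly $M^2/4$ when the angular distribution converges in total variation. For quantile regression we obtain it in closed form at every level. The lower bounds hold for distributions that do not depend on the sample size.

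## 1. Introduction

Let $(X,Y)$ be a random pair with distribution $P$, where $X\in\mathbb R^d$, $d\ge2$, and $Y\in I=[-M,M]$. From $n$ independent copies of this pair, one wishes to build a function $f$ whose predictions have a small cost $c(Y,f(X))$. For the usual quadratic risk, a single rule is asymptotically optimal for every $P$ (Stone, 1977).

Clémençon, Huet and Sabourin (2025), hereafter CHS, measure performance on large covariates only, through
$$
R_t(f)=\mathbb E\big[c(Y,f(X))\mid \|X\|\ge t\big],\qquad R_\infty(f)=\limsup_{t\to\infty}R_t(f).
$$
Their algorithm ROXANE runs least squares over a VC class, using the angles $\theta(X_i)=X_i/\|X_i\|$ of the $k$ largest observations. Their Theorem 3.3 bounds its excess $R_\infty$-risk by a deviation term of order $k^{-1/2}$, a threshold bias and a class bias. We ask how much of the two biases can be removed by any method.

**Tail regularity assumptions.** CHS make two assumptions on the tail. The first is regular variation, under which the law of $(\theta(X),Y)$ given $\|X\|\ge t$ has a weak limit. The second requires the regression function to converge to a continuous angular limit. In their analysis, the second assumption serves to show that the best angular predictor is optimal among all predictors. One might therefore hope to drop it, at the sole price of competing with angular predictors. We show that this fails, and we quantify what can still be achieved.

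**Related works.** Learning on extreme covariates was formalized by Jalalzai, Clémençon and Sabourin (2018). The framework of CHS has been extended to the Lasso by Clémençon and Sabourin (2025), and to kernel quantile regression by Leroux, Dombry and Sabourin (2026), who assume that the conditional quantile converges. Engelke, Gnecco and Sabourin (2026) survey the area. These works give upper bounds for particular algorithms.

The closest negative results concern dependent data. Nobel (1999) rules out universally consistent regression from ergodic processes. Morvai, Kulkarni and Nobel (1999, Theorem 2) do so for individual stable sequences, by splicing blocks labelled with Rademacher functions. Neither determines the best attainable error. Our lower bound $M^2/4$ is a quantitative version of that splicing construction, whereas the main lower bound needs many nested scales and a moving angular distribution.

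Several of our tools have classical origins. The diagonal argument is modelled on the locking sequences of Blum and Blum (1975). The role of oscillations on small cells under weak convergence goes back to Billingsley and Topsøe (1967). We evaluate the game by the Bellman function method of Burkholder; see Osękowski (2012) and Beiglböck and Nutz (2014).

**Contributions and paper organization.** Our first contribution is an exact formula for the minimax limiting excess risk, together with an optimal algorithm. The second is the evaluation of this formula. For least squares, the results are as follows.

| Information available | Minimax limiting excess risk |
|---|---|
| No data | $M^2$ |
| Data and regular variation | $\kappa_2M^2$, with $1/2<\kappa_2<0.526$ |
| The same, with angles converging in total variation | $M^2/4$ |
| Data and both tail assumptions of CHS | $0$, as an infimum over rules |

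Section 2 presents the algorithm, the assumptions and the game. Section 3 states the results and Section 4 concludes. The longer proofs are in the Appendix.

## 2. A Minimax Framework for Regression on Extremes

Throughout, $\|\cdot\|$ is any norm and $\mathbb S$ is its unit sphere. The cost $c:I\times I\to[0,\bar c]$ is continuous, and convex in its second argument. Predictions take values in $I$. This is no restriction for the quadratic and pinball costs, since clipping can only decrease them. The *regret* of $z\in I$ under a finite measure $\nu$ on $I$ is
$$
\ell(\nu,z)=\int c(y,z)\,\nu(dy)-\min_{z'\in I}\int c(y,z')\,\nu(dy).
$$

### 2.1. Multiscale Regret Minimization on Extremes

Weak convergence guarantees that each fixed angular scale eventually becomes reliable. It does not say which scales are reliable at the current threshold, or where the limiting mass lies within a cell. The following algorithm protects against both uncertainties.

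> **Algorithm 1.**
>
> **Input:** a sample of size $n$ and an integer $k\le n$.
>
> **Truncation:** let $\hat\Phi$ be the empirical law of $(\theta(X_i),Y_i)$ over the $k$ observations of largest norm. Write $\hat\Phi_A=\hat\Phi(A\times\cdot)$.
>
> **Partitions:** draw $\zeta$ uniformly in $[0,1]^d$. Let $\mathcal A_0=\{\mathbb S\}$. For $j\ge1$, let $\mathcal A_j$ be the partition of $\mathbb S$ by the dyadic cubes of side $2^{-j}$, translated by $\zeta$. Call a cell *occupied* if it contains a retained angle. Let $\Omega$ be the set of occupied cells of $\mathcal A_k$.
>
> **Minimization:** compute the solution $z$ of least Euclidean norm of the convex program
> $$\min_{z\in I^\Omega}\ \max_{0\le j\le k}\ \sum_{A\in\mathcal A_j\text{ occupied}}\ \max_{i\in\Omega,\ i\subset A}\ell(\hat\Phi_A,z_i).$$
>
> **Output:** $\hat f_n=\hat h\circ\theta$. Here $\hat h(\omega)=z_i$, where $i$ is the lexicographically first element of $\Omega$ inside the smallest occupied cell, of level at most $k$, that contains $\omega$.

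### 2.2. Regular Variation and the Minimax Excess Risk

We number the assumptions as in CHS. The form of Assumption 2 below is equivalent to theirs, by their Theorem A.1.

**Assumption 1.** Almost surely, $Y\in I$.

**Assumption 2.** The function $t\mapsto\mathbb P\{\|X\|\ge t\}$ is regularly varying with negative index, and $\Phi_t=\mathcal L(\theta(X),Y\mid\|X\|\ge t)$ converges weakly to a law $\Phi$ on $\mathbb S\times I$.

Let $\Phi_{\theta,t}$ and $\Phi_\theta$ be the angular marginals, and let $h_\infty$ be the regression function of $\Phi$. The next assumption is used only in Proposition 3.1(ii).

**Assumption 3.** The function $h_\infty$ is continuous, and $f^*(x)=\mathbb E[Y\mid X=x]$ satisfies
$$
\mathbb E\big[\,|f^*(X)-h_\infty(\theta(X))|\ \big|\ \|X\|\ge t\big]\to0 .
$$

Let $\mathcal P$ be the set of laws satisfying Assumptions 1 and 2. Our benchmark is
$$
R^*_\Phi=\inf_{h:\mathbb S\to I\text{ measurable}}\int c(y,h(\omega))\,\Phi(d\omega,dy).
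$$
By Lusin's theorem and weak convergence, this is also the infimum of $R_\infty(h\circ\theta)$ over continuous $h$.

A *rule* $\hat f=(\hat f_n)$ is any sequence of jointly measurable functions of the test point, the sample and an independent random seed. It may use all the observations, and it need not be angular or continuous. We set
$$
\mathcal E(\hat f,P)=\limsup_{n\to\infty}\mathbb E_P\,R_\infty(\hat f_n)-R^*_\Phi,
\qquad
\mathcal E^*(\mathcal P)=\inf_{\hat f}\,\sup_{P\in\mathcal P}\mathcal E(\hat f,P).
$$

**Remark 2.1 (On the criterion).** The law $P$ is fixed before $n$ tends to infinity, so the analogous quantity in ordinary regression is zero. Moreover, $\inf_fR_\infty(f)\le R^*_\Phi$. Our lower bounds therefore also apply to the excess risk over all predictors considered by CHS.

### 2.3. A Game on Finite Martingales

A *tree* consists of a finite set $\Omega$, nonzero measures $(\nu_i)_{i\in\Omega}$ on $I$ whose masses sum to one, and partitions $\mathcal F_0,\dots,\mathcal F_J$ of $\Omega$, each refining the previous one. With $\nu_A=\sum_{i\in A}\nu_i$, define
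$$
\Gamma(z,\mathcal F)=\sum_{A\in\mathcal F}\max_{i\in A}\ell(\nu_A,z_i),
\qquad
\kappa(c)=\sup_{\text{trees}}\ \min_{z\in I^\Omega}\ \max_{j\le J}\Gamma(z,\mathcal F_j).\tag{2.1}
$$
After normalization, the measures $\nu_A$ form a martingale along the partitions. The learner assigns a prediction to each leaf. The opponent then picks a level, and moves the mass of each cell of that level to its worst leaf.

**Example 2.1 (Two levels).** For the quadratic cost, take $\nu_\pm=\frac12\delta_{\pm M}$, with the trivial partition followed by the discrete one. The coarse level asks for the prediction $0$, and the fine level asks for $\pm M$. The best compromise is $z_\pm=\pm M/2$, with value $M^2/4$.

## 3. Limits of Regression on Extremes: Main Results

### 3.1. Structural Analysis: The Minimax Risk as the Value of the Game

**Theorem 3.1.** *We have $\mathcal E^*(\mathcal P)=\kappa(c)$. More precisely, the following assertions hold.*

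*(i) If $k\to\infty$ and $k/n\to0$, then Algorithm 1 satisfies $\mathcal E(\hat f,P)\le\kappa(c)$ for every $P\in\mathcal P$.*

*(ii) For each $\varepsilon>0$ there is an integer $N$ such that every rule satisfies $\mathcal E(\hat f,P)\ge\kappa(c)-\varepsilon$ for some $P\in\mathcal P$ under which $X$ has a Lebesgue density, $\|X\|$ is standard Pareto, and $\Phi_\theta$ is supported by at most $N$ points.*

In particular, the minimax risk depends neither on the norm nor on the dimension $d\ge2$, and it is attained with any intermediate sequence $k$. Assertion (ii) is proved in Appendix A.

*Proof of (i).* By Fubini's theorem, for almost every $\zeta$ the faces of all the cubes are $\Phi_\theta$-null. Fix such a $\zeta$.

Put $|\nu|_c=\sup_z|\int c(y,z)\,\nu(dy)|$, so that $|\ell(\nu,z)-\ell(\nu',z)|\le2|\nu-\nu'|_c$. Let $\nu_\omega$ be the conditional law of the target given the angle $\omega$ under $\Phi$. Write $\Phi_A=\Phi(A\times\cdot)$, and let $\nu_{j,\omega}=\Phi_A/\Phi_\theta(A)$ for $\omega\in A\in\mathcal A_j$.

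The function $\hat h$ is continuous $\Phi_\theta$-almost everywhere. Hence, for $j\le k$,
$$
\begin{aligned}
R_\infty(\hat f_n)-R^*_\Phi&=\int\ell(\nu_\omega,\hat h(\omega))\,\Phi_\theta(d\omega)\\
&\le\sum_{A\in\mathcal A_j}\sup_{\omega\in A}\ell(\hat\Phi_A,\hat h(\omega))
+2\sum_{A\in\mathcal A_j}|\hat\Phi_A-\Phi_A|_c
+2\int|\nu_\omega-\nu_{j,\omega}|_c\,\Phi_\theta(d\omega).
\end{aligned}
$$
On an occupied cell $A$, the function $\hat h$ only takes values $z_i$ with $i\subset A$. Unoccupied cells contribute zero to the first sum. That sum is therefore at most $\kappa(c)$, by (2.1).

Since $c$ is uniformly continuous, the suprema defining $|\cdot|_c$ can be approximated using finitely many $z$. For fixed $j$, the second sum then tends to zero in probability, by Lemma A.1 and weak convergence. The last term tends to zero as $j\to\infty$, by martingale convergence. The risks are bounded, so we may take expectations. ∎

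### 3.2. Evaluation of the Constants

Let $\kappa_2$ denote $\kappa(c)$ for $c(y,z)=(y-z)^2$ and $M=1$.

**Theorem 3.2.** *(i) For the quadratic cost, $\mathcal E^*(\mathcal P)=\kappa_2M^2$ and*
$$
\tfrac12<\rho_-^2\le\kappa_2\le\rho_+^2<0.526,
$$
*where $\rho_-$ and $\rho_+$ are defined by*
$$
\int_0^{\rho_-}e^{\arctan v}\,dv=1,\qquad \rho_+=\int_0^1e^{(v^2-1)/2}\,dv .
$$

*(ii) For the pinball cost $c_\tau(y,z)=\tau(y-z)_++(1-\tau)(z-y)_+$, with $0<\tau<1$,*
$$
\mathcal E^*(\mathcal P)=\frac{2M\,\tau(1-\tau)}{1+\sqrt{2\min(\tau,1-\tau)}} .
$$

The proof is in Appendix B. The numerator in (ii) is the guarantee of the best constant prediction. The relative benefit of the data thus vanishes as $\tau$ approaches $0$ or $1$.

**Corollary 3.3.** *For the quadratic cost, there is a pointwise measurable VC class $\mathcal H$ of continuous functions from $\mathbb S$ to $I$ with the following property. For every rule, some $P\in\mathcal P$ has $h_\infty\in\mathcal H$ and*
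$$
\limsup_{n\to\infty}\mathbb E_P\,R_\infty(\hat f_n)-\min_{h\in\mathcal H}R_\infty(h\circ\theta)>M^2/2 .
$$

*Proof.* Apply Theorem 3.1(ii) with $\varepsilon<(\kappa_2-\frac12)M^2$. Let $\mathcal H$ consist of the polynomials of degree at most $N$, clipped to $I$. This class is pointwise measurable, and it is VC by van der Vaart and Wellner (1996, Lemmas 2.6.15 and 2.6.18). It interpolates arbitrary values in $I$ at any $N$ points, so it contains a version of $h_\infty$. ∎

**Remark 3.1 (The threshold bias).** In Corollary 3.3, the class bias of CHS is zero and their deviation term vanishes in the limit. Only the threshold bias remains, and no other algorithm or choice of $k$ removes it. The laws involved have angular distributions that concentrate on a lower-dimensional set. This is the situation that CHS leave open in their Remark 3.2, for the control of the threshold bias under Assumptions 1 and 2.

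The last result shows what stronger tail assumptions bring. Its proof is in Appendix C.

**Proposition 3.1.** *Consider the quadratic cost.*

*(i) Let $\mathcal P_{\rm TV}$ be the set of $P\in\mathcal P$ such that $\Phi_{\theta,t}\to\Phi_\theta$ in total variation. Then $\mathcal E^*(\mathcal P_{\rm TV})=M^2/4$. This value is attained by one half of a histogram estimator. The lower bound holds even if $X$ has a known law, with $\theta(X)$ independent of $\|X\|$.*

*(ii) For each $\varepsilon>0$, some rule satisfies $\mathcal E(\hat f,P)\le\varepsilon$ for all $P$ fulfilling Assumptions 1, 2 and 3.*

Allowing the angular distribution to converge only weakly thus more than doubles the minimax error.

## 4. Conclusion

Regular variation alone allows nontrivial extrapolation, but it leaves an error that no amount of data removes. We have identified this error with the value of a martingale game and given an algorithm that attains it. For least squares, Assumption 3 is therefore more than a way of identifying the optimal predictor: it lowers the minimax excess risk from more than $M^2/2$ to zero. We have not obtained a closed form for $\kappa_2$. It is characterized by (2.1), and Theorem 3.2 locates it in an interval of length $0.026$.

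## Appendix A. Proofs of the Results in Section 3.1

### A.1. The Tail Empirical Measure

**Lemma A.1.** *Let $P\in\mathcal P$, $k\to\infty$ and $k/n\to0$, and let $t_n$ be the $(1-k/n)$-quantile of $\|X\|$. Let $\mathcal B_n$ be partitions of $\mathbb S$ into $o(k)$ measurable sets. For every bounded measurable $F$ on $\mathbb S\times I$,*
$$
\sum_{A\in\mathcal B_n}\Big|\int_{A\times I}F\,d(\hat\Phi-\Phi_{t_n})\Big|\to0\quad\text{in probability.}
$$

*Proof.* Regular variation gives $\mathbb P\{\|X\|\ge t_n\}\sim k/n$. Let
$$
\tilde\Phi=\frac1k\sum_{i=1}^n\delta_{(\theta(X_i),Y_i)}\mathbf 1\{\|X_i\|\ge t_n\}.
$$
The sets of observations used by $\hat\Phi$ and $\tilde\Phi$ are nested. Thus $|\hat\Phi-\tilde\Phi|$ has total mass $|\tilde\Phi(\mathbb S\times I)-1|$, which tends to zero in probability.

Next, $\mathbb E\tilde\Phi=(1+o(1))\Phi_{t_n}$, and the variances of the variables $\int_{A\times I}F\,d\tilde\Phi$ sum to $O(1/k)$. By the Cauchy–Schwarz inequality, their mean absolute deviations sum to $O(\sqrt{|\mathcal B_n|/k})$. ∎

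### A.2. A Locking Lemma

Fix a rule $\hat f$, a metric for weak convergence of laws on $\mathbb S\times I$, and a set $\mathcal M$ of such laws.

A *profile* is a piecewise constant map $t\mapsto\Psi_t\in\mathcal M$ on $[1,\infty)$. We identify it with the law $P$ under which $\mathbb P\{\|X\|\ge t\}=1/t$ and $\mathcal L(\theta(X),Y\mid\|X\|=t)=\Psi_t$. If $\Psi_t\to\Phi$, then $\Phi_t=\int_1^\infty\Psi_{tv}\,v^{-2}dv\to\Phi$, so $P\in\mathcal P$.

A *prefix* is the restriction of a profile to a bounded interval $[1,T)$. A profile or prefix *extends $\pi$ through $O$* if it begins with the prefix $\pi$ and takes its later values in $O$. Put
$$
R_{t,\Psi}(f)=\int\!\!\int_1^\infty c(y,f(tv\omega))\,\frac{dv}{v^2}\,\Psi(d\omega,dy).
$$
For $\Phi$ in the closure of $\mathcal M$, define
$$
e(P,n,\Phi)=\inf_{T,\ O\ni\Phi}\ \sup_{t\ge T,\ \Psi\in\mathcal M\cap O}\mathbb E_P\,R_{t,\Psi}(\hat f_n)-R^*_\Phi ,
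$$
where $O$ ranges over open sets. This measures the excess risk of a predictor trained under $P$ and tested far away, on laws close to $\Phi$.

**Lemma A.2.** *Let $\mathcal T$ be a compact subset of the closure of $\mathcal M$ on which $R^*_\Phi$ has a constant value $R^*$. Suppose that $\mathcal E(\hat f,P)<\lambda$ for every profile $P$ converging to a point of $\mathcal T$. Let $\pi$ be a prefix and $O$ an open set meeting $\mathcal T$.*

*Then there are a prefix $\pi'$ extending $\pi$ through $O$, an open set $O'\subset O$ meeting $\mathcal T$, and an integer $N'$ with the following property. For every profile $P$ extending $\pi'$ through $O'$ and every $n\ge N'$, the set*
$$
\{\Phi\in\mathcal T\cap O':e(P,n,\Phi)>\lambda\}
$$
*is nowhere dense in $\mathcal T$.*

*Proof.* Suppose that no such triple exists. Starting from $\pi_0=\pi$ and $O_0=O$, we construct prefixes $\pi_i$ and decreasing open sets $O_i$ meeting $\mathcal T$.

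At stage $i\ge1$, the triple $(\pi_{i-1},O_{i-1},i)$ fails. This gives a profile $P_i$ extending $\pi_{i-1}$ through $O_{i-1}$, an integer $n_i\ge i$, and an open set $O_i\subset O_{i-1}$ meeting $\mathcal T$, such that $e(P_i,n_i,\cdot)>\lambda$ on a dense subset of $\mathcal T\cap O_i$. We may take $O_i$ of diameter at most $1/i$.

Extend $\pi_{i-1}$ by following $P_i$ up to a radius at least $in_i$. Then treat $q=1,\dots,i$ in turn. Since $O_i\subset O_q$, some $\Phi\in\mathcal T\cap O_i$ has $e(P_q,n_q,\Phi)>\lambda$. Hence there are $\Psi\in\mathcal M\cap O_i$ and a radius $t_{q,i}$ beyond the end of the current prefix such that
$$
\mathbb E_{P_q}R_{t_{q,i},\Psi}(\hat f_{n_q})>R^*+\lambda .
$$
Continue the prefix with the constant value $\Psi$ up to radius $i\,t_{q,i}$. After the step $q=i$, call the result $\pi_i$.

These prefixes define a profile $P$ whose values after $\pi_i$ lie in $O_i$. It converges to the common point of the compact sets $\mathcal T\cap\overline{O_i}$.

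The laws $P$ and $P_q$ agree up to radius $qn_q$, so their $n_q$-fold products are within $1/q$ in total variation. Given $\|X\|\ge t_{q,i}$, the radius exceeds $i\,t_{q,i}$ with probability $1/i$. Therefore
$$
\mathbb E_P\,R_{t_{q,i}}(\hat f_{n_q})\ge R^*+\lambda-\bar c/q-\bar c/i\qquad(i\ge q).
$$
Let $i\to\infty$. The reverse Fatou lemma gives $\mathbb E_PR_\infty(\hat f_{n_q})\ge R^*+\lambda-\bar c/q$. Thus $\mathcal E(\hat f,P)\ge\lambda$, a contradiction. ∎

### A.3. Proof of Theorem 3.1(ii)

Let $\sigma$ be the law of the angle of a uniform point in the unit ball. It has full support and no atoms. Let $\mathcal M$ be the set of laws whose angular marginal is absolutely continuous with respect to $\sigma$. Then $\mathcal M$ is dense, and $X$ has a Lebesgue density under every profile.

Put $\lambda=\kappa(c)-\varepsilon$. Fix a tree whose value in (2.1) exceeds $\lambda$, and let $N=|\Omega|$. Suppose that $\mathcal E(\hat f,P)<\lambda$ for every convergent profile whose limiting angular support has at most $N$ points. We show that the value of the tree is then at most $\lambda$.

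*Step 1: locking the levels.* For $\boldsymbol\omega\in\mathbb S^\Omega$, let $\Phi[\boldsymbol\omega]=\sum_i\delta_{\omega_i}\otimes\nu_i$. This law depends continuously on $\boldsymbol\omega$. All arcs below are nondegenerate closed subarcs of one fixed arc of $\mathbb S$. Start with the empty prefix $\pi_{-1}$, and let $O_{-1}$ be the set of all laws.

At level $j=0,\dots,J$, choose pairwise disjoint arcs $K_{j,A}$, $A\in\mathcal F_j$. For $j\ge1$, choose $K_{j,A}$ inside the arc $K'_{j-1,B}$ constructed at the previous level for the parent $B$ of $A$. Put
$$
\mathcal T_j=\Big\{\sum_{A\in\mathcal F_j}\delta_{\omega_A}\otimes\nu_A:\ \omega_A\in K_{j,A}\Big\}.
$$
This set is homeomorphic to $\prod_AK_{j,A}$. On it, $R^*_\Phi$ has the constant value $R_j^*=\sum_A\min_z\int c(y,z)\,\nu_A(dy)$.

Apply Lemma A.2 to $(\mathcal T_j,\pi_{j-1},O_{j-1})$ to obtain $(\pi_j,O_j,N_j)$. Since $O_j$ is open and meets $\mathcal T_j$, there are arcs $K'_{j,A}\subset K_{j,A}$ such that
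$$
\omega_i\in K'_{j,A}\ \text{ for all }i\in A\in\mathcal F_j\quad\Longrightarrow\quad\Phi[\boldsymbol\omega]\in O_j .
$$
This ensures that $\mathcal T_{j+1}\subset O_j$, so the construction can continue.

*Step 2: extracting a strategy for the game.* Fix a profile $P$ extending $\pi_J$ through $O_J$, and fix $n\ge\max_jN_j$. Then $P$ extends each $\pi_j$ through $O_j$. For $i\in A\in\mathcal F_J$, put $K_i=K'_{J,A}$.

Given a level $j$ and a selection of leaves $i_A\in A$, $A\in\mathcal F_j$, consider the map
$$
\prod_{i\in\Omega}K_i\ni\boldsymbol\omega\ \longmapsto\ \sum_{A\in\mathcal F_j}\delta_{\omega_{i_A}}\otimes\nu_A\in\mathcal T_j\cap O_j .
$$
In coordinates, it is a projection onto a nondegenerate sub-box of $\prod_AK_{j,A}$. The preimage of a nowhere dense set is therefore nowhere dense. There are finitely many levels and selections, so for some $\boldsymbol\omega$ all the images $\Phi$ satisfy $e(P,n,\Phi)\le\lambda$.

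Let $\eta>0$, and let $\sigma_i$ be $\sigma$ conditioned on a small ball around $\omega_i$. If the balls are small enough and $t$ is large enough, then for every level and every selection,
$$
\mathbb E_P\,R_{t,\Psi}(\hat f_n)\le R_j^*+\lambda+\eta,\qquad\text{where }\Psi=\sum_{A\in\mathcal F_j}\sigma_{i_A}\otimes\nu_A .
$$
Define $z_i=\mathbb E_P\int\!\int_1^\infty\hat f_n(tv\omega)\,v^{-2}dv\,\sigma_i(d\omega)$. Jensen's inequality gives $\sum_A\ell(\nu_A,z_{i_A})\le\lambda+\eta$. Maximizing over the selections, we obtain $\Gamma(z,\mathcal F_j)\le\lambda+\eta$ for all $j$. As $\eta$ is arbitrary, this contradicts the choice of the tree. ∎

## Appendix B. Proof of Theorem 3.2

### B.1. Two Verification Lemmas

We use a scalar version of the game. Let $\mathsf M$ and $\mathsf Z$ be compact intervals, and let $\ell:\mathsf M\times\mathsf Z\to[0,\infty)$ be Lipschitz and convex in each variable. The leaves of a tree now carry probabilities $p_i>0$ and numbers $m_i\in\mathsf M$. A cell $A$ has mass $p_A$ and conditional mean $m_A$. Set
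$$
\Gamma(z,\mathcal F)=\sum_{A\in\mathcal F}p_A\max_{i\in A}\ell(m_A,z_i),
$$
and define $\kappa_\ell$ as in (2.1). Write
$$
L_{a,b}(m)=\max\{\ell(m,a),\ell(m,b)\}=\max_{a\le z\le b}\ell(m,z).
$$

Fix $[a_*,b_*]\subset\mathsf Z$. A *Bellman family of height $\beta$* is a family of affine functions $U_{a,b}$ on $\mathsf M$, of class $C^1$ in $(a,b)$ for $a_*\le a\le b\le b_*$, such that:

- $U_{a_*,b_*}\equiv\beta$;
- $U_{z,z}$ agrees with $\ell(\cdot,z)$ at both endpoints of $\mathsf M$.

By convexity, $U_{z,z}\ge\ell(\cdot,z)$ on $\mathsf M$.

**Lemma B.1.** *Suppose that a Bellman family of height $\beta$ satisfies the following conditions.*

*(a) If $\ell(m,a)=\ell(m,b)$, then $U_{a,b}(m)\ge L_{a,b}(m)$.*

*(b) If $U_{a,b}(m)<L_{a,b}(m)$, then $\partial_aU_{a,b}(m)\le0$ when $\ell(m,a)>\ell(m,b)$, and $\partial_bU_{a,b}(m)\ge0$ when $\ell(m,a)<\ell(m,b)$.*

*Then $\kappa_\ell\le\beta$.*

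*Proof.* For all $[a,b]$ and $m$, there is $[a',b']\subset[a,b]$ such that
$$
L_{a',b'}(m)\le U_{a',b'}(m)\le U_{a,b}(m).\tag{B.1}
$$
Indeed, if $U_{a,b}(m)\ge L_{a,b}(m)$, keep the interval. Otherwise suppose, say, that $\ell(m,a)>\ell(m,b)$. Increase the left endpoint until the first time that $U\ge L$, which happens at the latest at $b$. By (a), the inequality between the two losses persists until then. By (b), $U$ does not increase.

Given a tree, assign intervals to its cells from the top down. For a cell $A$, apply (B.1) with $m=m_A$ to the interval of its parent, using $[a_*,b_*]$ at level $0$. Since each $U_{a,b}$ is affine, the sum $\sum_{A\in\mathcal F_j}p_AU_{a_A,b_A}(m_A)$ is nonincreasing in $j$, and at most $\beta$. Choose $z_i$ in the interval of the last cell containing $i$. This sum then dominates $\Gamma(z,\mathcal F_j)$. ∎

**Lemma B.2.** *Suppose that a Bellman family of height $\beta$ satisfies, for some constant $C$,*
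$$
\min\{\partial_aU_{a,b},-\partial_bU_{a,b}\}\ge-C\,(L_{a,b}-U_{a,b})_+\quad\text{on }\mathsf M.\tag{B.2}
$$
*Suppose also that some $m_0\in\mathsf M$ satisfies $L_{a_*,b_*}(m_0)\le\beta$, and $\ell(m_0,z)\ge\beta$ for all $z\notin[a_*,b_*]$. Then $\kappa_\ell\ge\beta$.*

*Proof. Step 1: monotonicity.* Let $K_{a,b}=\{m:U_{a,b}(m)\ge L_{a,b}(m)\}$, which is a closed interval. We claim that
$$
m\in K_{a,b},\ [a',b']\subset[a,b]\quad\Longrightarrow\quad U_{a',b'}(m)\ge U_{a,b}(m)\ \text{ and }\ m\in K_{a',b'}.\tag{B.3}
$$
Along the segment from $(a,b)$ to $(a',b')$, we have $L(m)\le U_{a,b}(m)$. By (B.2), the difference $\varphi=U_{a,b}(m)-U(m)$ satisfies $\varphi'\le C'\varphi_+$ and $\varphi(0)=0$. Gronwall's lemma gives $\varphi\le0$, which proves (B.3).

If $m\in K_{a,b}$ is an endpoint of $\mathsf M$, then (B.3) gives $U_{a,b}(m)\le U_{a,a}(m)=\ell(m,a)\le L_{a,b}(m)$. Together with continuity, this shows that $U_{a,b}=L_{a,b}$ at both ends of $K_{a,b}$.

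*Step 2: from levels to stopping times.* Take a finite grid of mesh at most $\eta$ that contains $m_0$ and the endpoints of $\mathsf M$. Consider the nearest-neighbour martingale on this grid, started at $m_0$ and absorbed at the endpoints. Let $\Omega$ be its set of paths of length $N$, with their probabilities and terminal values.

Fix $z\in\mathsf Z^\Omega$. For a path $\gamma$ of length at most $N$, let $m_\gamma$ be its last value. Let $[a_\gamma,b_\gamma]$ be the convex hull of the $z_i$ over the continuations $i$ of $\gamma$. A stopping time $T\le N$ partitions $\Omega$ according to the stopped path $\gamma$, and
$$
\Gamma(z,\mathcal F_T)=\mathbb E\,L_{a_\gamma,b_\gamma}(m_\gamma).
$$

The order statistics of stopping times $T_1,\dots,T_q$ are increasing stopping times, so their partitions form a tree. Passing to the order statistics leaves $\sum_j\Gamma(z,\mathcal F_{T_j})$ unchanged. Hence
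$$
\min_z\frac1q\sum_{j=1}^q\Gamma(z,\mathcal F_{T_j})\le\kappa_\ell .
$$
By continuity, the same holds for every mixture of the finitely many stopping times. Since $\Gamma$ is continuous and convex in $z$, the minimax theorem gives a single $z$ with $\Gamma(z,\mathcal F_T)\le\kappa_\ell$ for all $T$.

The Snell envelope $V_\gamma$ of $L_{a_\gamma,b_\gamma}(m_\gamma)$ is then a supermartingale bounded by $\max\ell$. It starts at a value at most $\kappa_\ell$ and satisfies
$$
V_\gamma\ge L_{a_\gamma,b_\gamma}(m_\gamma).
$$
Let $N\to\infty$ along a diagonal subsequence. We obtain nested intervals and a supermartingale with these properties on all finite paths.

*Step 3: shrinking the intervals.* Suppose that $\delta=\beta-\kappa_\ell>0$. Let $\Lambda$ be a common Lipschitz constant for $\ell$ and all the $U_{a,b}$, and take $\eta=\delta/(4\Lambda)$. Call a triple $(\gamma,a,b)$ *deficient* if
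$$
[a_\gamma,b_\gamma]\subset[a,b]\subset[a_*,b_*],\qquad m_\gamma\in K_{a,b},\qquad V_\gamma\le U_{a,b}(m_\gamma)-\delta .
$$
By the hypotheses on $m_0$, the path of length zero is deficient with $(a_*,b_*)$.

From a deficient triple, run the martingale until it is at the smallest or largest grid point of $K_{a,b}$. This time is almost surely finite. Optional stopping for the bounded supermartingale $V-U_{a,b}(m)$ gives a continuation $\gamma'$ of $\gamma$, possibly $\gamma$ itself, that ends at such a point $m$ and satisfies $V_{\gamma'}\le U_{a,b}(m)-\delta$.

Write $[a',b']=[a_{\gamma'},b_{\gamma'}]$. Since $m$ is within $\eta$ of an end of $K_{a,b}$,
$$
L_{a',b'}(m)\le U_{a,b}(m)-\delta\le L_{a,b}(m)-\delta/2 .
$$
Hence $b'-a'\le b-a-\delta/(2\Lambda)$. By (B.3), the triple $(\gamma',a',b')$ is again deficient. Repeating the argument produces an interval of negative length, a contradiction. ∎

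### B.2. The Quadratic Cost

The quadratic regret of a probability measure depends only on its mean. By scaling, $\kappa(c)=M^2\kappa_\ell$ with $\ell(m,z)=(m-z)^2$ and $\mathsf M=\mathsf Z=[-1,1]$. Both bounds come from one construction.

Let $r(s)\ge0$ be smooth, with $r(0)=1$ and $r'(0)=0$. Let $W$ solve
$$
W'=-1-rW,\qquad W(0)=1,
$$
and let $\rho$ be its first zero. On $[0,\rho]$, put
$$
S=W+s,\qquad \xi=r+(r'-r^2)W .
$$
Then $S'=-rW$, so $\rho\le S\le1$. Also $\xi(0)=0$.

For $-\rho\le a\le b\le\rho$, let $u=(a+b)/2$ and $s=(b-a)/2$. Since $W'\le-1$, we have $|u|\le\rho-s\le W$. Define
$$
w=S+urs,\qquad x=m-a+urS,\qquad U_{a,b}(m)=(m-a)^2+w^2-x^2-S\xi u^2.\tag{B.4}
$$
Expanding gives
$$
U_{a,b}(m)=S^2-2urS(m-u)+u^2(r^2s^2-r^2S^2-S\xi).
$$
Thus $U$ is affine in $m$, with $U_{-\rho,\rho}\equiv\rho^2$ and $U_{z,z}(m)=1-2zm+z^2$. It is a Bellman family of height $\rho^2$. It is invariant under $(m,a,b)\mapsto(-m,-b,-a)$, so we only need to check the conditions on $\partial_aU$.

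We have $2\partial_a=\partial_u-\partial_s$. With $\mu=rS+u(r^2W-r'S)$, one finds $2\partial_ax=\mu-2$ and $2\partial_aw=\mu+u(\xi-2r)$. Substituting in (B.4) yields
$$
2\partial_aU=2\mu(w-x)+Qu^2,\qquad Q=(S\xi)'+2rs(\xi-2r).\tag{B.5}
$$

**Upper bound.** For $q\in[0,1]$, set
$$
s=\int_q^1e^{(v^2-1)/2}dv,\qquad W=qe^{(q^2-1)/2},\qquad r=qe^{(1-q^2)/2}.
$$
Then $rW=q^2$, $W'=-1-q^2$ and $r'W=-(1-q^2)r$, where derivatives are taken in $s$. So this choice is admissible, with $\rho=\rho_+$, $\xi\equiv0$ and $Q=-4r^2s\le0$. From $|u|\le W$ we get $|u|r\le1$ and
$$
\mu\ge rS-rq^2W-(1-q^2)rS=rq^2s\ge0 .
$$

For $m\ge u$, we have $w+x\ge(S+s)(1+ur)\ge0$. At $m=u$, we also have $w-x=W(1-ur)\ge0$. The equality $\ell(m,a)=\ell(m,b)$ means $a=b$ or $m=u$, so condition (a) of Lemma B.1 holds.

If $m>u$ and $U<(m-a)^2$, then $x^2>w^2$, and hence $x>w$. By (B.5), $\partial_aU\le0$, which is condition (b). Therefore $\kappa_2\le\rho_+^2$. Finally,
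$$
\rho_+=e^{-1/2}\sum_{j\ge0}\frac1{2^j\,j!\,(2j+1)}=0.7247\ldots,\qquad\text{so}\quad \rho_+^2<0.526 .
$$

**Lower bound.** Take $r=1/(1+s^2)$ and let $E(s)=e^{\arctan s}$. Then $W=(1-\int_0^sE)/E$, so $\rho=\rho_-$.

Since $E''=(1-2s)r^2E$, the function $E$ is convex before $1/2$ and concave afterwards. Bound it by two chords on $[0,1/2]$, and then by its tangent at $1/2$. With $E(1/4)<1.2777$, $E(1/2)<1.5899$ and $2^{-1/2}-1/2<0.2072$, this gives
$$
\int_0^{1/\sqrt2}E<\frac{1+2(1.2777)+1.5899}8+1.5899\,(0.2072)(1+0.4\times0.2072)<1 .
$$
Hence $\rho_-^2>1/2$. We apply Lemma B.2 with $m_0=0$, and it remains to prove (B.2).

The function $\epsilon=(1-s)^2-W$ satisfies $\epsilon'+r\epsilon=2s^3r$ and $\epsilon(0)=0$. Thus $0\le\epsilon\le s^4/2$. In particular, $2sS+W\le2s+(1-s)^2=1/r$. Also $Ws\le S^2/4\le S/4$. It follows that
$$
\mu=rS+ur^2(2sS+W)\ge r(S-W)\ge0,\qquad w\ge S-Ws\ge\tfrac34S .
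$$
Since $2w(w-x)\ge w^2-x^2$, equations (B.4) and (B.5) give
$$
2\partial_aU\ge\frac\mu w\big(U-(m-a)^2\big)+u^2\Big(Q+S\xi\,\frac\mu w\Big).
$$
The ratio $\mu/w$ is nonnegative and bounded. So (B.2) holds if the last bracket is nonnegative.

Put
$$
\begin{aligned}
F&=1+s^2-(1+2s)W=4s^2-2s^3+(1+2s)\epsilon,\\
G&=(1+2s)W+s(2s-1)=W+s(2S-1),\\
H&=(6s^2+6s-1)W+(2s-1)(3s^2+2s-1).
\end{aligned}
$$
Then $F\ge0$, $G\ge0$, $\xi=r^2F$ and $\mu=rw+ur^2G$. Using $\xi'=r^2+(r''-3rr'+r^3)W$, $r'=-2sr^2$ and $r''=(6s^2-2)r^3$, we find
$$
\begin{aligned}
Q+rS\xi&=S\xi'+3rs\xi-4r^2s\\
&=W\big[r^2+Sr''-3rr'W+r^3(W-2s)\big]=r^3WH .
\end{aligned}
$$
Consequently,
$$
Q+S\xi\,\frac\mu w=r^3WH+\frac Sw\,u\,r^4FG\ \ge\ r^3W\Big(H-\frac43\,rFG\Big).
$$
We check that $H\ge\frac43rFG$ in two cases.

- If $s\ge1/2$, then $6s^2+6s-1\ge\frac43(1+2s)$ and $3s^2+2s-1\ge\frac43s$. Thus $H\ge\frac43G$, and $rF\le1$.
- If $s\le1/2$, then $F\le4s^2$ and $G\le1-s-s^2+2s^3\le1-s$. Thus $\frac43rFG\le\frac{16}3s^2(1-s)\le\frac43s$. On the other hand,
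$$
H=4s-6s^2+6s^4-(6s^2+6s-1)\epsilon\ \ge\ s(4-6s+4s^3)\ \ge\ \tfrac32s .
$$

Lemma B.2 gives $\kappa_2\ge\rho_-^2$. Together with Theorem 3.1, this proves Theorem 3.2(i). ∎

### B.3. The Pinball Cost

By an affine change of variables, we may take $I=[0,1]$ and $\tau\ge1/2$, and multiply the result by $2M$. For a probability $\nu$ on $\{0,1\}$, put $m=\nu(\{1\})-(1-\tau)$. Its regret is
$$
\ell(m,z)=\max\{(1-z)m,-zm\},\qquad m\in\mathsf M=[\tau-1,\tau],\quad z\in\mathsf Z=[0,1].
$$
Hence $\kappa(c_\tau)\ge\kappa_\ell$.

For the converse we use the classical threshold representation (see Ehm et al., 2016)
$$
c_\tau(y,z)=\int_0^1c_\tau(\mathbf 1\{y>v\},\mathbf 1\{z>v\})\,dv .
$$
Given a tree, let $\nu_i^v$ be the image of $\nu_i$ under $y\mapsto\mathbf 1\{y>v\}$. Let $z(v)$ be the least-norm solution for the resulting tree, which is measurable in $v$, and put $z=\int_0^1z(v)\,dv$.

Joint convexity gives $c_\tau(y,z_i)\le\int_0^1c_\tau(\mathbf 1\{y>v\},z_i(v))\,dv$. By the representation, the minimal risk under $\nu_A$ is at least the integral of the minimal risks under $\nu_A^v$. Thus $\ell(\nu_A,z_i)\le\int_0^1\ell(\nu_A^v,z_i(v))\,dv$. Taking maxima and summing over cells shows that $\kappa(c_\tau)\le\kappa_\ell$.

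To compute $\kappa_\ell$, let $D=1+b-a$ and
$$
U_{a,b}(m)=\frac{1-a-b}2\,m+\frac{2\tau(1-\tau)+(2\tau-1)m}{2D}.
$$
Then $U_{z,z}(\tau)=(1-z)\tau$ and $U_{z,z}(\tau-1)=z(1-\tau)$. Let $q=\sqrt{2(1-\tau)}$ and $[a_*,b_*]=[1-q,1]$. Since $2\tau-1=1-q^2$, the slope of $U_{a_*,b_*}$ vanishes. We therefore have a Bellman family of height $\beta=\tau(1-\tau)/(1+q)$. Moreover,
$$
\partial_aU=\frac{U-(1-a)m}D,\qquad-\partial_bU=\frac{U+bm}D .
$$
These identities give both (B.2) and condition (b) of Lemma B.1. Condition (a) holds because $\ell(m,a)=\ell(m,b)$ forces $a=b$ or $m=0$, and $U_{a,b}(0)>0$.

Finally, take $m_0=\beta/q=\tau q/(2+2q)\in[0,\tau]$. Then $L_{a_*,b_*}(m_0)=\beta$, and $\ell(m_0,z)\ge\beta$ for $z<a_*$. Lemmas B.1 and B.2 give $\kappa_\ell=\beta$, which proves Theorem 3.2(ii). ∎

## Appendix C. Proof of Proposition 3.1

Take $k\to\infty$ with $k/n\to0$, and $j_n\to\infty$ with $2^{dj_n}=o(k)$. Use the partitions $\mathcal A_{j_n}$ with $\zeta=0$. Let $\hat m$ be the average of the retained targets on each occupied cell, and zero elsewhere.

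**(i) Upper bound.** Let $P\in\mathcal P_{\rm TV}$. Inner products and norms are those of $L^2(\Phi_\theta)$. For every measurable $h:\mathbb S\to I$, we have $R_\infty(h\circ\theta)-R^*_\Phi=\|h-h_\infty\|_2^2$. This follows by approximating $h$ in $L^1(\Phi_\theta)$ by continuous functions and using the convergence in total variation.

Lemma A.1 with $F=1$ shows that $\sum_{A\in\mathcal A_{j_n}}|\hat\Phi(A\times I)-\Phi_\theta(A)|\to0$ in probability. The diameters of the cells tend to zero. Hence, for continuous $\varphi$,
$$
\langle\hat m,\varphi\rangle=\int y\,\varphi(\omega)\,d\hat\Phi+o_{\mathbb P}(1)=\langle h_\infty,\varphi\rangle+o_{\mathbb P}(1).
$$
Since $|\hat m|\le M$, the convergence of $\langle\hat m,\varphi\rangle$ extends by density to $\varphi=h_\infty$. Therefore
$$
\|\hat m/2-h_\infty\|_2^2=\tfrac14\|\hat m\|_2^2-\langle\hat m-h_\infty,h_\infty\rangle\le M^2/4+o_{\mathbb P}(1).
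$$
Taking expectations gives the bound.

**(i) Lower bound.** Let $\mathcal M$ consist of the laws whose angular marginal is the measure $\sigma$ of Section A.3. All profiles then give the same law to $X$, with independent radius and angle. Suppose that $\mathcal E(\hat f,P)<\lambda$ for every convergent profile.

Apply Lemma A.2 to the singleton formed by $\Phi^0=\sigma\otimes\frac12(\delta_{-M}+\delta_M)$. It gives a prefix and a neighbourhood $O$ of $\Phi^0$. Choose $\varphi:\mathbb S\to\{-M,M\}$ with $\sigma$-mean zero on each cell of a fine partition. If the partition is fine enough, the law $\Phi^1$ of $(\Theta,\varphi(\Theta))$, with $\Theta\sim\sigma$, lies in $O$. Apply the lemma again to $\{\Phi^1\}$, starting from this prefix and $O$.

A nowhere dense subset of a singleton is empty. So some pair $(P,n)$ satisfies both $e(P,n,\Phi^0)\le\lambda$ and $e(P,n,\Phi^1)\le\lambda$. Let $\eta>0$ and $g(\omega)=\mathbb E_P\int_1^\infty\hat f_n(tv\omega)\,v^{-2}dv$. For large $t$, Jensen's inequality gives
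$$
\int g^2\,d\sigma\le\lambda+\eta,\qquad\int(g-\varphi)^2\,d\sigma\le\lambda+\eta .
$$
The triangle inequality yields $M\le2\sqrt{\lambda+\eta}$. Hence $\lambda\ge M^2/4$.

**(ii)** Apply Lemma A.1 to $F(\omega,y)=y-h_\infty(\omega)$. By Assumption 3 and the uniform continuity of $h_\infty$, we obtain $\int|\hat m-h_\infty|\,d\hat\Phi\to0$ in probability. Thus $\hat R^*=\int(y-\hat m)^2\,d\hat\Phi$ converges in probability to $R^*_\Phi$.

We conclude by enumeration, in the manner of Gold (1967). Fix a uniformly dense sequence $(h_q)$ of continuous functions from $\mathbb S$ to $I$. Output $h_q\circ\theta$ for the first $q\le n$ such that $\int(y-h_q)^2\,d\hat\Phi\le\hat R^*+\varepsilon$, and output $0$ if there is none.

Some $h_{q_0}$ has excess risk less than $\varepsilon$, so the selected index is at most $q_0$ with probability tending to one. The empirical risks of $h_1,\dots,h_{q_0}$ converge in probability to their $R_\infty$-risks. The excess risk of the output is therefore at most $\varepsilon+o_{\mathbb P}(1)$, and the claim follows by taking expectations. ∎
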